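\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{A short proof of the error bounds for the Suzuki--Tanaka formula for the exponential function of matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the error bounds of Suzuki and Tanaka
for their quadrature formula for $\exp(A)$,
where the eigenvalues of $A$ have negative real parts.
The formula combines the double-exponential and Gauss--Legendre rules.
The main task is to keep the poles of the integrand away from the image of a strip
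under the double-exponential transformation.
We do this with one inequality, without constructing a region that covers the image.
The proof treats scalars and matrices together, works in every norm,
and needs neither determinant estimates nor a quoted error theorem for either rule.
It also weakens the hypothesis of the double-exponential bound.
In the Gauss--Legendre bound, we correct a misprinted parameter range.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The subject of this paper is the error of a quadrature formula for the exponential
\[
\exp(A)=\sum_{k=0}^{\infty}\frac{A^{k}}{k!}
\]
of a matrix $A\in\mathbb{C}^{m\times m}$ whose eigenvalues have negative real parts.
This function is the basic ingredient of exponential integrators \cite{HO},
and the standard algorithms for it are described in \cite{Higham}.

Quadrature applied to an integral of the resolvent reduces the computation to independent linear systems.
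Weideman and Trefethen \cite{WT} analyze parabolic and hyperbolic contours,
and Tatsuoka et al.\ \cite{TSKZ} use a Fourier-type integral.
Suzuki and Tanaka \cite{ST}, following an idea of Milovanovi\'c \cite{Mil},
integrate along the boundary of a half strip.
They treat its two horizontal rays by the double-exponential (DE) formula \cite{TM}
and its vertical segment by the Gauss--Legendre formula.
Their main result is a pair of error bounds for these two parts
\cite[Theorems 4.1 and 4.2]{ST},
with scalar versions in \cite[Theorems 3.2 and 3.3]{ST}.

Their proof is the only one we know, and most of it concerns the DE part.
They enclose the image of a strip under the DE transformation in a non-convex region with polygonal boundary,
show that the poles lie outside it,
and find the distance to it by comparing candidate nearest points in a figure.
Then they invoke an error theorem for the DE formula (see \cite{TSMM})
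and read the dependence of its constant from its proof.
A second argument, based on Kato's determinant estimate \cite{Kato}, handles matrices.

In this paper, we measure the transformation from a given pole
and bound the distance directly by the Cauchy--Schwarz inequality (Lemma~\ref{lem:dist}).
This takes a few lines and replaces the covering region, the separate proof of analyticity,
and the search for a nearest point.
Since a resolvent is bounded at any fixed positive distance from the spectrum,
matrices need no further argument.
What remains are two classical quadrature estimates.
We prove both, so that no result of \cite{ST} and no quadrature error theorem is assumed.

Section~\ref{sec:formula} recalls the integral formula.
Section~\ref{sec:approx} states the error bounds and shows that they contain those of \cite{ST},
after the correction of one misprint.
The proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:conclusion} concludes the paper.

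\section{Integral formula for the exponential function}
\label{sec:formula}

Throughout the paper, $\|\cdot\|$ is any norm on $\mathbb{C}^{m\times m}$.
We assume that the eigenvalues $\lambda_1,\dots,\lambda_m$ of $A$ and the real number $\alpha$ satisfy
\begin{equation}
\re\lambda_i<0
\quad\text{and}\quad
|\im\lambda_i|<\alpha
\qquad(i=1,\dots,m).
\label{eq:standing}
\end{equation}
Let $R(\zeta):=(\zeta I-A)^{-1}$.
This function is analytic off the spectrum and tends to $0$ as $\zeta\to\infty$.
Hence, by compactness,
\begin{equation}
M_A(r):=\sup\bigl\{\|R(\zeta)\| \bigm| |\zeta-\lambda_i|\ge r \text{ for all } i\bigr\}
\label{eq:M}
\end{equation}
is finite for every $r>0$.

Apply Cauchy's formula $\exp(A)=\frac{1}{2\pi\ii}\oint \ee^{\zeta}R(\zeta)\dd\zeta$
to the rectangle with vertices $\pm\ii\alpha$ and $-r\pm\ii\alpha$, where $r$ is large.
The left side of the rectangle contributes $O(\ee^{-r})$.
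Letting $r\to\infty$, we obtain the representation used in \cite{ST}:
\begin{equation}
\exp(A)=I_\alpha(A)+J_\alpha(A),
\end{equation}
where $I_\alpha(A):=\int_0^\infty f_\alpha(A,x)\dd x$ and $J_\alpha(A):=\int_{-1}^{1}g_\alpha(A,x)\dd x$, with
\begin{align}
f_\alpha(A,x)&:=\frac{\ee^{-x}}{2\pi\ii}
\bigl(\ee^{-\ii\alpha}R(-\ii\alpha-x)-\ee^{\ii\alpha}R(\ii\alpha-x)\bigr),
\label{eq:f}\\
g_\alpha(A,x)&:=\frac{\alpha}{2\pi}\,\ee^{\ii\alpha x}R(\ii\alpha x).
\label{eq:g}
\end{align}

\section{Approximation formulas and their error bounds}
\label{sec:approx}

\subsection{Approximation formula for $I_\alpha(A)$}

With the transformation $\phi(t):=\log(1+\exp(\pi\sinh t))$ of Okayama \cite{Oka13},
the DE formula reads
\[
\tilde I_{\alpha,n,h}(A):=h\sum_{k=-n}^{n}f_\alpha(A,\phi(kh))\,\phi'(kh).
\]
The following bound is proved in Section~\ref{sec:proofI}.

\begin{thm}
\label{thm:I}
Assume \eqref{eq:standing}. Let $0<d<\pi/2$, and suppose that
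\begin{equation}
\ell:=\min_{1\le i\le m}
\Bigl(\bigl(\alpha-|\im\lambda_i|-\tfrac{3\pi}{2}\bigr)\cos d
-\bigl(|\re\lambda_i|+\log2\bigr)\sin d\Bigr)>0.
\label{eq:ell}
\end{equation}
Then, for every integer $n>1/(4d)$ and $h:=\log(4dn)/n$,
\begin{equation}
\|I_\alpha(A)-\tilde I_{\alpha,n,h}(A)\|
\le c_d\,\frac{M_A(\ell)}{\pi}\,
\exp\Bigl(-\frac{2\pi dn}{\log(4dn)}\Bigr),
\label{eq:boundI}
\end{equation}
where $c_d>0$ depends only on $d$.
\end{thm}

\subsection{Approximation formula for $J_\alpha(A)$}

Let $t_j$ and $w_j$ be the nodes and weights of the $N$-point Gauss--Legendre formula, and put
\[
\tilde J_{\alpha,N}(A):=\sum_{j=1}^{N}w_j\,g_\alpha(A,t_j).
\]
The following bound is proved in Section~\ref{sec:proofJ}.

\begin{thm}
\label{thm:J}
Assume \eqref{eq:standing}. Let $\eta:=\min_i|\re\lambda_i|$, let $0<\delta<\eta/\alpha$, and put
\[
\rho:=\eta/\alpha-\delta+\sqrt{(\eta/\alpha-\delta)^2+1}.
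\]
Then, for every integer $N\ge2$,
\begin{equation}
\|J_\alpha(A)-\tilde J_{\alpha,N}(A)\|
\le\frac{64\,C}{15}\cdot\frac{\rho^{-2(N-1)}}{\rho^2-1},
\qquad
C:=\frac{\alpha\,\ee^{\eta}}{2\pi}M_A(\alpha\delta).
\label{eq:boundJ}
\end{equation}
\end{thm}

When both theorems apply, the sum of the two bounds controls the error of
$\tilde I_{\alpha,n,h}(A)+\tilde J_{\alpha,N}(A)$ as an approximation of $\exp(A)$.

\subsection{Relation to the theorems of Suzuki and Tanaka}
\label{sec:relation}

Theorem 4.1 of \cite{ST} assumes that
\[
\alpha>|\im\lambda_i|+2\pi
\quad\text{and}\quad
0<d<\arctan\frac{\alpha-|\im\lambda_i|-2\pi}{|\re\lambda_i|+\log2}
\qquad(i=1,\dots,m).
\]
Let $\ell_0$ be the minimum in \eqref{eq:ell} with $2\pi$ in place of $3\pi/2$.
These assumptions give $\ell>\ell_0>0$, so Theorem~\ref{thm:I} contains that theorem.

Theorem~\ref{thm:J} is Theorem 4.2 of \cite{ST},
except that the range of $\delta$ is printed there as $0<\delta<2\eta/\alpha$.
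The factor $2$ must be deleted:
for $\delta\ge\eta/\alpha$ we have $0<\rho\le1$, and the claimed bound is undefined or negative.
The scalar statement in \cite{ST} has the correct range.

For $m=1$ and $A=z$, with the absolute value as the norm, we have $M_A(r)=1/r$. Thus
\[
\frac{M_A(\ell)}{\pi}<\frac{1}{\pi\ell_0}\quad(\text{if }\ell_0>0)
\qquad\text{and}\qquad
\frac{64\,C}{15}=\frac{32\exp(|\re z|)}{15\pi\delta}.
\]
The right-hand sides are the constants of \cite[Theorems 3.2 and 3.3]{ST}, so those theorems follow as well.

\begin{rem}
The equality $M_A(r)=1/r$ also holds for every normal matrix in the $2$-norm,
and then the constants do not involve $m$.
For general matrices, Remark 4.3 of \cite{ST} points to explicit expressions for the constants.
Appendix~\ref{sec:constants} recovers them.
\end{rem}

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:I}}
\label{sec:proofI}

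Fix $d\in(0,\pi/2)$ and let $S_d:=\{t\in\mathbb{C}\mid|\im t|\le d\}$.
For $t=s+\ii\tau$ with $|\tau|<\pi/2$, we write
\[
w:=\pi\sinh t=u+\ii v,
\qquad u=\pi\sinh s\cos\tau,
\qquad v=\pi\cosh s\sin\tau.
\]
If $u=0$, then $s=0$ and $|v|<\pi$.
Hence $1+\ee^{w}$ never vanishes, and $\phi$ extends analytically from $\mathbb{R}$ to $|\tau|<\pi/2$
with $\ee^{\phi(t)}=1+\ee^{w}$. Moreover,
\begin{equation}
\phi(t)=w+\phi(-t),
\qquad\text{and}\qquad
|\im\phi(t)|<\frac{\pi}{2}\quad\text{if } s\le0.
\label{eq:reflect}
\end{equation}
The identity is clear for real $t$ and extends by analyticity.
The inequality follows by continuity from $\phi(0)=\log2$, because $\re(1+\ee^{w})>0$ for $s\le0$.

The next lemma is the key step.

\begin{lem}
\label{lem:dist}
For all $t\in S_d$, $a\ge0$, and $b\in\mathbb{R}$,
\[
|\phi(t)-(a+\ii b)|\ge\bigl(|b|-\tfrac{3\pi}{2}\bigr)\cos d-(a+\log2)\sin d.
\]
\end{lem}

\begin{proof}
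Write $\phi(t)-(a+\ii b)=X+\ii Y$. If $s\ge0$, then
\[
|v|\le\pi(1+\sinh s)|\sin\tau|\le\pi\sin d+u\tan d
\quad\text{and}\quad
\ee^{u}=|\ee^{\phi(t)}-1|\le2\,\ee^{a+|X|}.
\]
Since $|\im\phi(t)|\le|v|+\pi/2$ by \eqref{eq:reflect}, we get
\[
|b|-|Y|\le|\im\phi(t)|\le\frac{3\pi}{2}+(a+\log2+|X|)\tan d.
\]
For $s<0$, this is immediate from \eqref{eq:reflect}.
Now multiply by $\cos d$ and use $|X|\sin d+|Y|\cos d\le|X+\ii Y|$.
\end{proof}

\begin{rem}
Estimates of the same kind for $\im\phi$ and $\re\phi$ appear in \cite[(6.16) and (6.18)]{ST},
the latter for $\ee^u>2$.
A related inequality is in Okayama \cite[proof of Lemma 4.4]{Oka25}.
The saving here comes from bounding $u$ in terms of the displacement from $a+\ii b$.
That bound is valid for all $u$ and leads straight to the distance.
\end{rem}

The second lemma is the usual DE estimate for a bounded function times $\ee^{-x}$.
Scalar versions are in \cite{TSMM} and \cite[Theorem 2.9]{Oka13},
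and the method of proof is standard \cite{Sug,TW}.
In this case one crude majorant controls both discretization and truncation.
We use Poisson's summation formula \cite[Chap.~4, Theorem 2.4]{SS}, applied to each matrix entry:
if $F$ is analytic on $S_d$ and $(1+s^2)\|F(t)\|$ is bounded there, then for $h>0$
\begin{equation}
h\sum_{k\in\mathbb{Z}}F(kh)=\sum_{j\in\mathbb{Z}}\hat F(2\pi j/h),
\qquad
\hat F(\xi):=\int_{\mathbb{R}}F(s)\,\ee^{-\ii\xi s}\dd s.
\label{eq:poisson}
\end{equation}

\begin{lem}
\label{lem:DE}
Let $G$ be a matrix-valued function that is analytic near each point of $\phi(S_d)$
and satisfies $\|G\|\le M$ on $\phi(S_d)$.
Put $\omega:=\ee^{-\phi}\phi'$.
Then, for every integer $n>1/(4d)$ and $h:=\log(4dn)/n$,
\[
\Bigl\|\int_0^\infty G(x)\,\ee^{-x}\dd x-h\sum_{k=-n}^{n}G(\phi(kh))\,\omega(kh)\Bigr\|
\le c_d\,M\,\ee^{-2\pi d/h},
\]
where $c_d>0$ depends only on $d$.
\end{lem}

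\begin{proof}
Put $\kappa:=\cos d$. On $S_d$ we have $|u|\ge\pi\kappa\sinh|s|$, and so
\[
\omega(t)=\frac{\pi\cosh t}{\ee^{w}+2+\ee^{-w}}
=O\Bigl(\ee^{|s|}\exp\bigl(-\tfrac{\pi}{2}\kappa\,\ee^{|s|}\bigr)\Bigr)
\]
uniformly as $|s|\to\infty$.
Since $\pi/2>1$ and $\omega$ is continuous on $S_d$, there is $B>0$, depending only on $d$, such that
$|\omega(t)|\le W(s):=B\exp(-\kappa\,\ee^{|s|})$ on $S_d$.
For $T\ge0$,
\begin{equation}
\int_{|s|\ge T}W(s)\dd s
\le2\int_T^\infty\ee^{s}\,W(s)\dd s
=\frac{2B}{\kappa}\exp(-\kappa\,\ee^{T}).
\label{eq:tail}
\end{equation}

Let $F:=(G\circ\phi)\,\omega$.
Then $\|F(t)\|\le MW(s)$ on $S_d$, and the integral in the lemma is $\hat F(0)$.
Moving the path of integration to $\im t=-d\operatorname{sign}\xi$ and using \eqref{eq:tail} with $T=0$,
we get $\|\hat F(\xi)\|\le(2BM/\kappa)\,\ee^{-d|\xi|}$.
By \eqref{eq:poisson}, the error is therefore at most
\[
\sum_{j\ne0}\|\hat F(2\pi j/h)\|+Mh\sum_{|k|>n}W(kh)
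\le\frac{2BM}{\kappa}\Bigl(\frac{2}{\ee^{2\pi d/h}-1}+\ee^{-4\kappa dn}\Bigr).
\]
For the second sum we used that $W$ decreases in $|s|$, and \eqref{eq:tail} with $T=nh=\log(4dn)$.

As $n\to\infty$, the number $2\pi d/h$ tends to infinity and is $o(n)$.
Hence the last bracket, multiplied by $\ee^{2\pi d/h}$, tends to $2$.
This product depends only on $d$ and $n$,
so its supremum over the integers $n>1/(4d)$ is finite and depends only on $d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:I}]
Apply Lemma~\ref{lem:dist} to $a+\ii b=\pm\ii\alpha-\lambda_i$,
for which $a=|\re\lambda_i|$ and $|b|\ge\alpha-|\im\lambda_i|$.
It shows that, for $x\in\phi(S_d)$, the points $\pm\ii\alpha-x$ are at distance at least $\ell$ from every eigenvalue.
By \eqref{eq:M} and \eqref{eq:f}, the function $G(x):=\ee^{x}f_\alpha(A,x)$
satisfies the assumptions of Lemma~\ref{lem:DE} with $M=M_A(\ell)/\pi$.
This gives \eqref{eq:boundI}.
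\end{proof}

\subsection{Proof of Theorem~\ref{thm:J}}
\label{sec:proofJ}

We use the same ellipse as \cite{ST}.
The second paragraph of the proof is the classical argument of Rabinowitz \cite{Rab}
(see also \cite[Theorem 19.3]{ATAP}), written for matrix-valued functions.

\begin{proof}
Put $g:=g_\alpha(A,\cdot)$ and let $E:=\{(y+y^{-1})/2\mid\rho^{-1}\le|y|\le\rho\}$.
For $x\in E$,
\[
|\re(\ii\alpha x)|\le\alpha(\rho-\rho^{-1})/2=\eta-\alpha\delta.
\]
Thus $|\ee^{\ii\alpha x}|\le\ee^{\eta}$, and $\ii\alpha x$ is at distance at least $\alpha\delta$ from every eigenvalue.
By \eqref{eq:M} and \eqref{eq:g}, $g$ is analytic on $E$ and $\|g\|\le C$ there.

The Laurent coefficients $b_k$ of $g((y+y^{-1})/2)$ satisfy $b_{-k}=b_k$
and, by Cauchy's estimate, $\|b_k\|\le C\rho^{-k}$ for $k\ge0$.
Hence $g=b_0+2\sum_{k\ge1}b_kT_k$ uniformly on $[-1,1]$, where $T_k$ are the Chebyshev polynomials.
The Gauss--Legendre formula integrates $T_k$ exactly if $k<2N$ and, by symmetry, if $k$ is odd.
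Its weights are positive and sum to $2$.
For even $k\ge2N\ge4$, its error on $T_k$ is therefore at most
\[
2+\Bigl|\int_{-1}^{1}T_k(x)\dd x\Bigr|=2+\frac{2}{k^2-1}\le\frac{32}{15}.
\]
The total error is thus at most $\frac{64}{15}C\sum_{j\ge N}\rho^{-2j}$, which is \eqref{eq:boundJ}.
\end{proof}

\section{Concluding remarks}
\label{sec:conclusion}

We derived the scalar and matrix error bounds of Suzuki and Tanaka
from Lemma~\ref{lem:dist}, the boundedness of the resolvent away from the spectrum,
and two classical quadrature arguments.
As in \cite{ST}, the constant $c_d$ is not evaluated.
For scalar integrands and sufficiently large $n$, an explicit value is given in \cite[Theorem 2.9]{Oka13}.

Remark 6.8 of \cite{ST} attributes the required margin $2\pi$ between $\alpha$ and $\max_i|\im\lambda_i|$ to overestimates.
Theorem~\ref{thm:I} lowers it to $3\pi/2$, and one further observation removes it.
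On the half strip $s<0$, $0<\tau<\pi/2$, the function
\[
U(t):=|\im\phi(t)|-\tfrac{\pi}{2}\sin\tau
\]
is subharmonic and bounded.
It vanishes on the bottom edge, and also on the right edge because $\im\phi(\ii\tau)=\frac{\pi}{2}\sin\tau$.
Its upper limits on the top edge are at most $0$ by \eqref{eq:reflect}.
Applying the maximum principle to $U(t)-\varepsilon\log|t-1|$ and letting $\varepsilon\downarrow0$, we get $U\le0$.
By conjugation, $|\im\phi(t)|\le\frac{\pi}{2}\sin d$ for all $t\in S_d$ with $s\le0$.
With this bound, the same proofs give Lemma~\ref{lem:dist} and Theorem~\ref{thm:I}
with $\frac{3\pi}{2}\sin d$ in place of $\frac{3\pi}{2}$.
The modified condition \eqref{eq:ell} holds for all sufficiently small $d>0$ under \eqref{eq:standing} alone.
We do not claim that the resulting range of $d$ is optimal.

\appendix

\section{Explicit constants for general matrices}
\label{sec:constants}

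This appendix is not used in the proofs above.
It shows that they also give the explicit constants (6.43) and (6.49) of \cite{ST}.

For an invertible matrix $Z$, the singular value decomposition gives Kato's estimate \cite{Kato},
$\|Z^{-1}\|_2\le\|Z\|_2^{m-1}/|\det Z|$.
Since $\|\cdot\|_2\le\|\cdot\|_{\mathrm F}\le\sqrt m\,\|\cdot\|_2$, it follows that
\[
\|R(\zeta)\|\le\gamma\,\frac{(|\zeta|\,\|I\|+\|A\|)^{m-1}}{\min_i|\zeta-\lambda_i|^{m}},
\]
with $\gamma=1$ for the $2$-norm and $\gamma=\sqrt m$ for the Frobenius norm.

The proof of Theorem~\ref{thm:I} uses $M_A(\ell)$ only as a bound for $\|R(\pm\ii\alpha-x)\|$ with $x\in\phi(S_d)$.
These points are at distance at least $\max\{\ell_0,|x|-\alpha-\|A\|_2\}$ from the spectrum.
So, if $\ell_0>0$, we may replace $M_A(\ell)$ in \eqref{eq:boundI} by
\[
\sup_{x\in\phi(S_d)}\frac{\gamma}{\ell_0}
\left(\frac{(|x|+\alpha)\|I\|+\|A\|}{\max\{\ell_0,\,|x|-\alpha-\|A\|_2\}}\right)^{m-1}.
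\]
By continuity, the supremum is the same for the open strip, so this is the constant (6.43).

In the proof of Theorem~\ref{thm:J}, every $x\in E$ satisfies
$|x|\le(\rho+\rho^{-1})/2$ and $|\ii\alpha x-\lambda_i|\ge\alpha\delta$.
So we may replace $C$ in \eqref{eq:boundJ} by
\[
\frac{\gamma\,\ee^{\eta}}{2\pi\delta^{m}}
\left(\frac{\rho+\rho^{-1}}{2}\,\|I\|+\frac{\|A\|}{\alpha}\right)^{m-1},
\]
which is the constant (6.49).

\end{document}
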